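# Learning Without Mixing Beyond Linear Models: Dimension-Free VC Theory for a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the basic guarantees of learning theory hold, up to logarithmic factors, along one trajectory of any non-expansive dynamical system driven by Gaussian noise. Over every class of VC dimension $V$, time averages converge uniformly to their conditional means at rate $\widetilde O(\sqrt{V/T})$. Least squares over an arbitrary class obeys the fixed-design entropy bound of the visited states. These bounds need neither mixing nor stationarity, and do not depend on the state dimension. Both fail for every Lipschitz constant above one. For arbitrary dynamics they hold with one additional factor, the dimension plus the log-determinant of the state covariance, and lower bounds show that this factor is necessary. The proofs replace the usual blocking argument by exact conditional independence at every dyadic time scale, and extend to general Markov chains.

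## 1 Introduction

Much of statistical learning theory rests on two facts about independent samples. Empirical averages converge uniformly over classes of small VC dimension, and the error of least squares is controlled by the entropy of the class on the sample. In system identification, control and reinforcement learning, the data are instead successive states of one system. The standard remedy is to cut the trajectory into blocks longer than the mixing time (Yu, 1994). This gives nothing for a random walk, a noisy rotation, or noisy gradient descent on a convex function with flat directions.

Simchowitz, Mania, Tu, Jordan and Recht (2018) showed that mixing is unnecessary for linear models. Their proof controls a martingale for each fixed parameter and takes a union bound over a net chosen before the data are seen. The size of that net produces the log-determinant of a controllability Gramian in their rates.

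A general class has no small net of this kind. Classical theory chooses the net after conditioning on the covariates, but the states of a trajectory determine its noise, so conditioning on them leaves no randomness. The obstruction is real: we show below that for $X_{t+1}=1.01X_t+\eta_t$ there is a class of VC dimension at most two with no uniform law.

We prove that the obstruction disappears for non-expansive systems, a nonlinear counterpart of marginal stability. In any dimension, they satisfy the VC uniform law, the fixed-design bound for least squares, and the small-ball method for general classes, each at its classical rate up to logarithms. For other systems, the cost of dependence is governed by how much a later state reveals about earlier noise. This also interprets the log-determinant of the linear theory as a mutual information.

### 1.1 Related Work

The linear theory was refined by Sarkar and Rakhlin (2019) and Zhou and Tu (2026), among others, and extended to generalized linear dynamics by Kowshik et al. (2021). For general classes, Ziemann, Sandberg and Matni (2022) and Ziemann and Tu (2022) bound the noise term through sup-norm covering numbers, and use stability or weak mixing to compare norms. Wang and Tyagi (2026) treat switched systems. When sup-norm covers are small, their bounds on the noise term have fewer logarithms than ours. Such covers are infinite for thresholds, trees and monotone functions.

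Uniform laws for dependent data are known under ergodicity without rates (Adams and Nobel, 2010), under regeneration (Bertail and Portier, 2019), and under Dobrushin-type conditions (Dagan et al., 2019). For unrestricted processes, the VC dimension must be replaced by a sequential dimension, which is already infinite for thresholds (Rakhlin, Sridharan and Tewari, 2015).

The closest line of work is smoothed online learning, where conditional laws have density at most $M$ with respect to a base measure (Haghtalab, Roughgarden and Shetty, 2021; Block et al., 2022; Blanchard, Shetty and Rakhlin, 2026). It gives deviations $\widetilde O(\sqrt{V\log M/T})$. For a random walk in $\mathbb R^d$, $\log M$ is at least of order $d$, and Theorem 2.1 removes this factor. The part of Theorem 2.1 concerning arbitrary dynamics has the same order as the smoothed bound. Block, Rakhlin and Shetty (2024) analyze least squares through the Wills functional of about $MT$ draws from the base measure. We use the same functional, evaluated on the $T$ observed states.

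Several of our ingredients are classical:

- The conditional mean of the noise given a future state is the information drift of enlarged filtrations (Ankirchner, Dereich and Imkeller, 2006). Its telescoping is familiar from the entropy theory of random walks (Kaimanovich and Vershik, 1983).
- We use the integration by parts of Bismut (1984) and the Gaussian interpolation of Maurey and Pisier (Pisier, 1986).
- Lemma 5.1 is a coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006). Feldman et al. (2018) use a related discrete-time argument.
- Offset symmetrization comes from Liang, Rakhlin and Sridharan (2015).

To our knowledge, the multiscale decompositions in Sections 4 and 5, and the dimension-free and trajectory-dependent bounds they give, are new.

## 2 Results

Section 2.1 gives upper bounds for dynamical systems and Section 2.2 gives lower bounds. Section 2.3 states two theorems for general Markov chains.

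**Notation.** The letters $c,C$ denote positive universal constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. Given $T\ge2$ and $\delta\in(0,1/2)$, put
$$\ell=\lceil\log_2T\rceil+2,\qquad q=\log(4\ell T/\delta).$$
The symbol $\widetilde O$ hides powers of $q$ only. Functions may depend on time. We abbreviate $f(t,X_t)$ to $f(X_t)$ and write $\|f\|_X^2=\sum_{t=0}^{T-1}f(X_t)^2$. We make the usual separability assumption, so suprema may be taken over countable classes.

A class of $[0,1]$-valued functions has *dimension at most* $V\ge1$ if, for every probability measure $Q$ and every $\epsilon\in(0,1]$, it contains an $\epsilon$-net in $L_2(Q)$ of size at most $(2/\epsilon)^V$. VC dimension or pseudo-dimension at most $V$ implies dimension at most $CV$ (Haussler, 1995).

### 2.1 Nonlinear Dynamical Systems

Let $X_0\in\mathbb R^d$ be fixed, let the maps $F_t$ be measurable, and let
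$$X_{t+1}=F_t(X_t)+\sigma\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).\tag{1}$$
Our bounds involve one parameter $\kappa$, supplied by either of two conditions.

- **(N) Non-expansive dynamics.** All $F_t$ are 1-Lipschitz in a norm satisfying $|x|\le\|x\|_\circ\le\chi|x|$. Put $\kappa=\chi^2$. For the Euclidean norm, $\kappa=1$.
- **(G) General dynamics.** The matrices $\Gamma_t=\sigma^{-2}\mathrm{Cov}(X_t)$ are finite. Put $\kappa=d+\max_{1\le t\le T}\log\det\Gamma_t$.

The first result concerns functions of $k$ consecutive transitions. The basic case is $k=1$.

**Theorem 2.1 (Uniform law).** *Assume (N) or (G). Let $1\le k\le T$, $n=\lfloor T/k\rfloor$ and $W_i=(i,X_{ik},\dots,X_{(i+1)k})$. If $\mathcal H$ has dimension at most $V$, then with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}\left|\frac1n\sum_{i<n}\Big(h(W_i)-\mathbb E[h(W_i)\mid X_{ik}]\Big)\right|\le Cq^2\sqrt{\frac{\kappa V}{n}}.$$

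Thus, for any bounded loss class of finite dimension, the training loss uniformly estimates the loss on fresh transitions from the visited states. The model need not be well specified. Conditional centering is unavoidable: by the arcsine law, the fraction of time a random walk is positive does not concentrate.

Next, fix a unit vector $v$, and let $Y_t=\langle v,X_{t+1}\rangle$ and $f_*(t,x)=\langle v,F_t(x)\rangle$. Let $\widehat f$ minimize $\sum_{t<T}(Y_t-f(X_t))^2$ over a class $\mathcal F$. We measure complexity by the logarithm of the Wills functional of a bounded set $K\subset\mathbb R^m$,
$$\Phi(K)=\log\mathbb E\exp\sup_{x\in K}\Big(\langle G,x\rangle-\tfrac12|x|^2\Big)=\log\int\frac{e^{-\mathrm{dist}(y,K)^2/2}}{(2\pi)^{m/2}}\,dy,\tag{2}$$
where $G$ is standard Gaussian. Mourtada (2023, Theorems 4.1 and 4.2) proved that 1-Lipschitz maps do not increase $\Phi$, and that
$$\Phi(K)\asymp\inf_{r>0}\Big\{\log N(K,r)+\sup_{x\in K}w\big(K\cap B(x,r)\big)\Big\},\tag{3}$$
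with $N$ the covering number and $w$ the Gaussian width. Writing $[\cdot]$ for clipping to $[-1,1]$, define
$$\mathfrak C_s(\mathcal G)=s^2\,\Phi\Big(\big\{\big([g(X_t)/s]\big)_{t<T}:g\in\mathcal G\big\}\Big).$$
Without clipping, this is the classical entropy bound for least squares on the fixed design $X_0,\dots,X_{T-1}$ with independent $\mathcal N(0,s^2)$ noise. Clipping can only decrease it.

**Theorem 2.2 (Least squares).** *Assume (N) or (G), and let $s=Cq^2\sigma\sqrt\kappa$. For every class $\mathcal F$, with probability at least $1-2\delta$,*
$$\|\widehat f-f_*\|_X^2\le3\inf_{f\in\mathcal F}\|f-f_*\|_X^2+72\big(\mathfrak C_s(\mathcal F-f_*)+s^2q\big).$$

The class may be unbounded and its members discontinuous. The right side is evaluated on the realized trajectory, which matters because different runs of a non-mixing system can explore different regions.

By (3), pseudo-dimension $V$ gives $\mathfrak C_s\le Cs^2V\ell$. Empirical $L_2$ entropy of order $\epsilon^{-\alpha}$, with $\alpha<2$, gives $\mathfrak C_s/T=O_\alpha((s^2/T)^{2/(2+\alpha)})$.

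Together, the two theorems extend the martingale version of Mendelson's (2015) small-ball method to general classes. Following Simchowitz et al. (2018), a process $(Z_t)$ is $(k,\nu,p)$-BMSB (block martingale small-ball) if, almost surely,
$$\frac1k\sum_{i=1}^k\mathbb P\big(|Z_{j+i}|\ge\nu\mid X_0,\dots,X_j\big)\ge p\quad\text{for all }j\ge0.$$

**Corollary 2.3 (Identification).** *Assume (N) or (G). Let $\mathcal F\ni f_*$ have pseudo-dimension at most $V$, and suppose that $(f-f_*)(X_t)$ is $(k,\nu(f),p)$-BMSB for each $f\in\mathcal F$. If $T/k\ge Cq^4\kappa V/p^2$, then with probability at least $1-3\delta$,*
$$\nu(\widehat f)^2\le Cq^5\,\frac{\sigma^2\kappa V}{pT}.$$

Three families illustrate these results.

1. **Non-expansive nonlinear systems.** Gradient steps on a smooth convex function, with a standard step size, satisfy (N) with $\kappa=1$. So do proximal steps, and recurrent networks $x\mapsto\phi(Ax+b_t)$ with $\phi$ 1-Lipschitz and $\|A\|_{\rm op}\le1$. The bounds remain informative when $d$ is arbitrarily larger than $T$.

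2. **Power-bounded linear systems.** If $F_t(x)=Ax$, the norm $\sup_{t\ge0}|A^tx|$ gives (N) with $\chi=\sup_t\|A^t\|_{\rm op}$. The process $\langle w,X_t\rangle$ is BMSB with $\nu^2=\sigma^2w^\top\Gamma_{\lfloor k/2\rfloor}w$ and $p=3/20$ (Simchowitz et al., 2018, Proposition 3.1). For orthogonal $A$, the largest admissible $k$ shows that a row known to lie in a class of pseudo-dimension $V$ is estimated with Euclidean error $\widetilde O(V/T)$.

3. **Arbitrary systems of polynomial growth.** If $\mathrm{tr}\,\Gamma_t\le d(t+1)^b$, then (G) holds with $\kappa\le d+db\log(T+1)$. This allows discontinuous and chaotic dynamics.

### 2.2 Lower Bounds for Learning from One Trajectory

Taking $F_t=0$ gives independent data, so under (N) the dependence on $V$ and $T$ is optimal up to logarithms. We now show that the factor $\kappa$ in (G) is necessary.

Fix $a\in[1,2]$ and $T=mn$, and put $\gamma_k=\sum_{i<k}a^{2i}$. Consider the scalar system
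$$X_{t+1}=a_tX_t+\sigma\eta_t,\qquad a_t=\begin{cases}0&\text{if } n\text{ divides }t,\\ a&\text{otherwise.}\end{cases}\tag{4}$$
It satisfies (G) with $\kappa=1+\log\gamma_n$.

**Theorem 2.4.** *For system (4), there are a class $\mathcal H$ of VC dimension at most $2m$ and a linear space $\mathcal F\ni f_*$ of dimension at most $m+2$ with the following properties.*

*(a) With $k=1$, the supremum in Theorem 2.1 has expectation at least*
$$\frac1\pi\max\{1/n,\,1-a^{-2}\}^{1/2}\ge c\sqrt{\frac{\kappa m}{T\log T}}.$$

*(b) Least squares satisfies $\mathbb E\|\widehat f-f_*\|_X^2\ge c\sigma^2\kappa m$.*

*(c) Every estimator has risk at least $c\sigma^2\kappa m$ in $\|\cdot\|_X^2$ on some system $X_{t+1}=f(X_t)+\sigma_t\eta_t$ with $f\in\mathcal F$, $0\le\sigma_t\le\sigma$, and leakage (Definition 2.1) satisfying $\Lambda_q^2\le Cq\sigma^2\kappa$.*

On a fixed design, least squares over $\mathcal F$ has risk at most $\sigma^2(m+2)$. So dependence does multiply the complexity by $\kappa$. With $m=1$ and any fixed $a>1$, neither the uniform deviation nor the mean squared error tends to zero. The Lipschitz constant in (N) is therefore sharp.

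### 2.3 General Markov Chains

Consider states $X_t$ and marks $W_t$ in standard Borel spaces, with past
$$\mathcal P_t=\sigma(X_0,W_0,\dots,W_{t-1},X_t).$$
Assume that the law of $(W_t,X_{t+1})$ given $\mathcal P_t$ depends only on $(t,X_t)$. The mark may include $X_t$ and $X_{t+1}$. A *noise sequence* consists of real functions $\xi_t$ of $W_t$ with $\mathbb E[\xi_t\mid X_t]=0$.

**Definition 2.1 (Leakage).** For $t<u\le T$, let $\beta_{t,u}=\mathbb E[\xi_t\mid X_t,X_u]$. The leakage of the noise sequence is
$$\Lambda_q=\max\left\{\max_{t<T}\|\xi_t\|_q,\ \max_{u\le T}\Big\|\Big(\sum_{t<u}\beta_{t,u}^2\Big)^{1/2}\Big\|_q\right\}.$$

For a standard Gaussian random walk, $\beta_{t,u}=(X_u-X_t)/(u-t)$. Its leakage is polylogarithmic although it never mixes.

**Theorem 2.5.** *Let $s\ge66\,\ell\Lambda_q$. For every class $\mathcal G$, with probability at least $1-\delta$,*
$$\sum_{t<T}\xi_tg(X_t)\le\tfrac14\|g\|_X^2+9\big(\mathfrak C_s(\mathcal G)+s^2q\big)\qquad\text{for all }g\in\mathcal G.$$

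For the general uniform law, let $I=\max_{u\le T}I(X_{u-1};X_u)$ be the largest one-step mutual information. We also use a moment version. Suppose that $X_u$ given $X_{u-1}=x$ has density $p_u(x,\cdot)$ with respect to a probability measure $\mu_u$, and put
$$\mathcal I_q=\max_{u\le T}\|\log_+p_u(X_{u-1},X_u)\|_q.$$

**Theorem 2.6.** *Let $\mathcal H$ have dimension at most $V$, and let $S=\sup_{h\in\mathcal H}\big|\sum_{t<T}(h(W_t)-\mathbb E[h(W_t)\mid X_t])\big|$. Then*
$$\mathbb ES\le C\ell^{3/2}\sqrt{(1+I)VT},\qquad \|S\|_q\le C\ell\sqrt{(\mathcal I_q+q)(V\ell+q)T}.$$
*The second bound holds for every $q\ge2$.*

For a linear system, $\Gamma_t$ is the controllability Gramian and $I(X_{T-k};X_T)=\frac12\log\det(\Gamma_T\Gamma_k^{-1})$. This is the log-determinant in Theorem 2.1 of Simchowitz et al. (2018).

### 2.4 Analysis Techniques

Given its states on a grid of times, a Markov chain splits into exactly independent pieces. Conditioning biases the noise by $\beta_{t,u}$, where $u$ is the next grid point. We treat this bias as a new noise sequence and condition on a grid twice as coarse. After $\ell$ rounds, the noise is a sum of $\ell$ terms, each made of conditionally independent centered blocks. The blocks may be long, but their Euclidean norms are controlled by the leakage. This proves Theorems 2.5 and 2.6.

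The uniform law under (N) needs a second argument, because $I$ can be of order $d$. We first reduce it to sums that are linear in the Gaussian noise, and view their coefficients as control inputs. In a non-expansive system, the effect of an input can be cancelled by a later input that lasts twice as long and has at most half the energy. An input followed by its cancellation leaves distant states unchanged. We may therefore condition on those states and choose a net that depends on them. The cancelling inputs are then handled at the next scale.

## 3 Theorem 2.2 and Corollary 2.3 from the general theorems

Let $H_{t,u}=1-\int\sqrt{dP\,dQ}$, where $P$ and $Q$ are the laws of $(W_t,X_{t+1})$ given $X_t$ and given $(X_t,X_u)$, respectively. The following is proved in Appendix A.

**Lemma 3.1.** *For every $u\le T$ and $q\ge1$, $\big\|\sum_{t\le u-2}H_{t,u}\big\|_q\le\frac12\mathcal I_q+q$.*

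**Proposition 3.2.** *Under (N) or (G), the noise $\xi_t=\sigma\langle v,\eta_t\rangle$ has $\Lambda_q\le Cq\sigma\sqrt\kappa$. Under (G), the chain $(X_{ik})_{i\le T/k}$ has $\mathcal I_q\le Cq\kappa$ for every $k$, with suitable reference measures.*

*Proof.* Rescale so that $\sigma=1$.

*Condition (N).* For $t<u$, let
$$A_{t,u}=DF_{u-1}(X_{u-1})\cdots DF_{t+1}(X_{t+1}),\qquad A_{t,t+1}=I_d.$$
This is the derivative of $X_u$ with respect to $\eta_t$. It exists almost surely by Rademacher's theorem, since $X_1,X_2,\dots$ have densities. It is a contraction for $\|\cdot\|_\circ$. For $t\le r<u$, we have $A_{t,u}=A_{r,u}A_{t,r+1}$, and $A_{t,r+1}$ is $\mathcal P_r$-measurable.

For smooth compactly supported $\psi$ and a bounded $\mathcal P_r$-measurable vector $b$, Gaussian integration by parts gives
$$\mathbb E[\psi(X_u)\langle b,\eta_r\rangle\mid\mathcal P_r]=\mathbb E[\langle\nabla\psi(X_u),A_{r,u}b\rangle\mid\mathcal P_r].\tag{5}$$
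With $b=A_{t,r+1}v$, the integrand on the right does not depend on $r$. Hence
$$\beta_{t,u}=\mathbb E\Big[\frac1{u-t}\sum_{r=t}^{u-1}\langle A_{t,r+1}v,\eta_r\rangle\ \Big|\ X_t,X_u\Big].$$
The average inside is a sum of martingale differences and is sub-Gaussian with variance proxy $\chi^2/(u-t)$. So $\|\beta_{t,u}\|_q^2\le Cq\chi^2/(u-t)$. The triangle inequality in $L_{q/2}$ gives $\Lambda_q^2\le Cq\ell\chi^2$.

*Condition (G).* Every transition of one or more steps has Lebesgue density at most $(2\pi)^{-d/2}$. Take
$$\mu_u=\sum_{j\ge1}2^{-j}\mathcal N(\mathbb EX_u,2^j\Gamma_u),\qquad y=|\Gamma_u^{-1/2}(X_u-\mathbb EX_u)|^2.$$
For every $j\ge1$, the log-density of the transition with respect to $\mu_u$, evaluated at $X_u$, is at most
$$\tfrac12\log\det\Gamma_u+j(1+d/2)\log2+2^{-j-1}y.$$
Choose the least $j\ge1$ with $y\le2^jd$. Since $\mathbb Ey=d$, we have $\mathbb P(j>i)\le2^{-i}$. Thus $\mathcal I_q\le Cq\kappa$.

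By Cauchy–Schwarz, $\beta_{t,u}^2\le4M_uH_{t,u}$, where
$$M_u=\max_{t<u}\big(\mathbb E[\xi_t^2\mid X_t]+\mathbb E[\xi_t^2\mid X_t,X_u]\big).$$
Moreover, $\|M_u\|_q\le2T^{1/q}\max_t\|\xi_t\|_{2q}^2\le Cq$. Use Lemma 3.1 and Hölder's inequality for $t\le u-2$, and $\|\beta_{u-1,u}\|_q\le\|\xi_{u-1}\|_q$ for the last term. This yields $\Lambda_q^2\le Cq(\mathcal I_q+q)\le Cq^2\kappa$. ∎

*Proof of Theorem 2.1 under (G).* The case $n=1$ is trivial. Otherwise apply Theorem 2.6 to the states $X_{ik}$ with marks $W_i$. Then use Proposition 3.2 and $\mathbb P(S>e\|S\|_q)\le e^{-q}$. ∎

*Proof of Theorem 2.2.* Put $\widehat g=\widehat f-f_*$ and $g=f-f_*$ for $f\in\mathcal F$. Optimality of $\widehat f$ gives
$$\|\widehat g\|_X^2\le\|g\|_X^2+2\sum_t\xi_t\widehat g(X_t)-2\sum_t\xi_tg(X_t).$$
By Proposition 3.2, Theorem 2.5 applies to both $\xi$ and $-\xi$ with the stated $s$. Substitute the two bounds and rearrange. ∎

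*Proof of Corollary 2.3.* Fix $\epsilon>0$. The sets $\{|f-f_*|\ge\epsilon\}$ with $\nu(f)\ge\epsilon$ form a class of VC dimension $O(V)$. By Jensen's inequality, the averages of their indicators over $X_{ik+1},\dots,X_{ik+k}$ form a class of dimension $O(V)$. These averages have conditional mean at least $p$.

Under the assumption on $T/k$, the deviation in Theorem 2.1 is at most $p/2$. Hence every $f$ with $\nu(f)\ge\epsilon$ satisfies
$$\|f-f_*\|_X^2\ge\epsilon^2(nkp/2-1)\ge\epsilon^2pT/8.$$
Theorem 2.2 gives $\|\widehat f-f_*\|_X^2\le C_1q^5\sigma^2\kappa V$. Choosing $\epsilon^2=9C_1q^5\sigma^2\kappa V/(pT)$ forces $\nu(\widehat f)<\epsilon$. ∎

## 4 Proof of Theorems 2.5 and 2.6

Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, the grid of level $j$ consists of $T$ and the multiples of $2^j$ in $[0,T)$. Its *blocks* are the half-open intervals between consecutive grid points. Let $\mathcal S_j$ be generated by the states on this grid, and let $u_j(t)$ be its first point strictly after $t$. Level $J+1$ has the single block $[0,T)$, and $\mathcal S_{J+1}$ is trivial.

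Any noise sequence decomposes into $\ell$ terms, $\xi_t=\sum_{j=0}^{J+1}\zeta_t^j$, where
$$\zeta^0_t=\xi_t-\beta_{t,t+1},\qquad\zeta^j_t=\beta_{t,u_{j-1}(t)}-\beta_{t,u_j(t)}\ \ (1\le j\le J),\qquad\zeta_t^{J+1}=\beta_{t,T}.\tag{6}$$

**Lemma 4.1.** *Fix a level $j$. Given $\mathcal S_j$, the data in different blocks, including their endpoint states, are independent. For a block $b$, the vector $\zeta_b=(\zeta^j_t)_{t\in b}$ is a function of the data in $b$. Moreover,*
$$\mathbb E[\zeta_t^j\mid\mathcal P_t\vee\mathcal S_j]=0,\qquad\big\|\,|\zeta_b|\,\big\|_q\le2\Lambda_q.$$

*Proof.* Independence is the Markov property. The same property shows that $\beta_{t,u}$ is the conditional mean of $\xi_t$ given $\mathcal P_t\vee\sigma(X_r:r\ge u)$. These $\sigma$-fields decrease in $u$, and the one with $u=u_j(t)$ contains $\mathcal P_t\vee\mathcal S_j$. The tower rule gives the centering for $j\le J$. For $j=J+1$, use $\mathbb E[\xi_t\mid\mathcal P_t]=0$.

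For $1\le j\le J$, a block ending at $u$ has at most one interior point $u'$ of the previous grid. Its entries are $\beta_{t,u'}-\beta_{t,u}$ for $t<u'$, and zero otherwise. This gives the remaining claims, which are immediate at levels $0$ and $J+1$. ∎

*Proof of Theorem 2.6.* Let $d_{t,u}$ be the total variation distance between the laws of $W_t$ given $X_t$ and given $(X_t,X_u)$. Put
$$\bar\Lambda_q=\max\Big\{1,\ \max_u\Big\|\Big(\sum_{t<u}d_{t,u}^2\Big)^{1/2}\Big\|_q\Big\}.$$
Since $d_{t,u}^2\le\min(1,2H_{t,u})$, Lemma 3.1 gives $\bar\Lambda_q^2\le C(\mathcal I_q+q)$. Pinsker's inequality, data processing and the chain rule give
$$\sum_{t\le u-2}\mathbb Ed_{t,u}^2\le\tfrac12\sum_{t\le u-2}I(X_{t+1};X_u\mid X_t)\le\tfrac12I(X_{u-1};X_u),$$
so $\bar\Lambda_2^2\le1+I/2$. It therefore suffices to prove $\|S\|_q\le C\ell\bar\Lambda_q\sqrt{(V\ell+q)T}$ for $q\ge2$.

Apply (6) to $\xi_t(h)=h(W_t)-\mathbb E[h(W_t)\mid X_t]$. Fix a level and put $Z_b(h)=\sum_{t\in b}\zeta^j_t(h)$. As in Lemma 4.1, Cauchy–Schwarz gives $|Z_b(h)|\le\sqrt{|b|}\,R_b$, where $R_b$ does not depend on $h$ and $\|R_b\|_q\le2\bar\Lambda_q$. Given $\mathcal S_j$, the processes $Z_b$ are independent and centered. We may thus insert independent signs $\varepsilon_b$ at the cost of a factor two.

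Now fix the data. Each $\zeta_t^j(h)$ is the difference of the integrals of $h$ against two probability measures. Let $Q$ be the average of these $2T$ measures. A $1/(2T)$-net in $L_2(Q)$ has at most $(4T)^V$ elements, and approximates $\sum_b\varepsilon_bZ_b(h)$ within $1$. The sub-Gaussian maximal inequality gives
$$\Big\|\sup_h\Big|\sum_b\varepsilon_bZ_b(h)\Big|\Big\|_q\le1+C\sqrt{V\ell+q}\,\Big\|\Big(\sum_b|b|R_b^2\Big)^{1/2}\Big\|_q.\tag{7}$$
The last norm is at most $2\bar\Lambda_q\sqrt T$. Sum over the levels. ∎

Theorem 2.5 needs two more lemmas, proved in Appendix A. The first truncates a block without using future coordinates, which preserves the centering in Lemma 4.1.

**Lemma 4.2.** *There is a 3-Lipschitz map $\Pi:\mathbb R^m\to\mathbb R^m$ such that $(\Pi x)_t$ depends only on $x_1,\dots,x_t$, and*
$$|\Pi x|\le\min(1,|x|),\qquad|x-\Pi x|\le2|x|^2,\qquad\Pi x=\Pi[x].$$

**Lemma 4.3.** *Let $z_1,\dots,z_m$ be independent random functions from $\mathcal G$ to $[-1,1]$, and let $K=\{(z_b(g))_b:g\in\mathcal G\}$. With probability at least $1-2e^{-q}$, for all $g\in\mathcal G$,*
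$$\sum_b\big(z_b(g)-\mathbb Ez_b(g)\big)\le\sum_bz_b(g)^2+32\big(\Phi(K)+q\big).$$

*Proof of Theorem 2.5.* Put $R=s/(12\ell)\ge2e\Lambda_q$, $x=(g(X_t)/s)_{t<T}$ and $\Phi_*=\mathfrak C_s(\mathcal G)/s^2$. Fix a level $j$. Lemma 4.1 gives
$$\mathbb P(|\zeta_b|>R)\le e^{-q},\qquad\mathbb E\big[|\zeta_b|\mathbf 1\{|\zeta_b|>R\}\big]\le Re^{-q}.$$
With $x_b$ the restriction of $x$ to the block $b$, define
$$z_b(g)=\frac{\langle\zeta_b,\Pi x_b\rangle}{3R}\mathbf 1\{|\zeta_b|\le R\}.$$
These functions are independent given $\mathcal S_j$, and $|z_b(g)|\le\frac13\min(1,|x_b|)$. For fixed data, $(z_b(g))_b$ is a 1-Lipschitz function of $[x]$. Hence the set $K$ of Lemma 4.3 satisfies $\Phi(K)\le\Phi_*$.

Each $(\Pi x_b)_t$ is bounded and $\mathcal P_t$-measurable, so $\mathbb E[\langle\zeta_b,\Pi x_b\rangle\mid\mathcal S_j]=0$. Therefore, for every $g$,
$$\sum_b\big|\mathbb E[z_b(g)\mid\mathcal S_j]\big|\le E:=\frac1{3R}\sum_b\mathbb E\big[|\zeta_b|\mathbf 1\{|\zeta_b|>R\}\mid\mathcal S_j\big],$$
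and $\mathbb EE\le Te^{-q}/3$.

Outside an event of probability $4Te^{-q}=\delta/\ell$, all $|\zeta_b|\le R$, we have $E\le1$, and Lemma 4.3 holds when applied conditionally on $\mathcal S_j$. Then, for all $g$,
$$\langle\zeta^j,x\rangle\le3R\sum_bz_b(g)+2R|x|^2\le3R|x|^2+99R(\Phi_*+q).$$
Sum over the $\ell$ levels and multiply by $s$. ∎

## 5 Proof of Theorem 2.1 for non-expansive systems

Rescale so that $\sigma=1$, and continue the system beyond time $T$ with $F_t=0$. By adding indices $i$ on which all $h$ vanish, we may assume that $n=2^J$ for an integer $J\le\ell$ and that $nk\le2T$.

An *input* is a bounded, finitely supported sequence $\alpha=(\alpha_t)$ of $\mathcal P_t$-measurable vectors. Write
$$\langle\eta,\alpha\rangle=\sum_t\langle\eta_t,\alpha_t\rangle,\qquad|\alpha|^2=\sum_t|\alpha_t|^2,\qquad\|\alpha\|_\circ^2=\sum_t\|\alpha_t\|_\circ^2.$$

### 5.1 Cancelling an input

**Lemma 5.1.** *Fix $\lambda>0$, an interval $B$ of length $b$, and a later disjoint interval $B'$ of length $2b$. There is a map $\mathsf C$ from inputs supported on $B$ to inputs supported on $B'$ such that*
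$$\mathsf C0=0,\qquad\|\mathsf C\alpha-\mathsf C\alpha'\|_\circ\le\|\alpha-\alpha'\|_\circ/\sqrt2.$$
*The vector $(\mathsf C\alpha)_t$ depends only on $\alpha$ and the states from the start of $B$ to time $t$. If $\Delta=\alpha-\mathsf C\alpha$ and $B\cup B'\subset[t_0,t_1)$, then*
$$\mathbb E\Big[\exp\big(\lambda\langle\eta,\Delta\rangle-\tfrac{\lambda^2}2|\Delta|^2\big)\ \Big|\ \mathcal P_{t_0},X_{t_1}\Big]=1.\tag{8}$$

*Proof.* Start a second path $\widetilde X$ equal to $X$ at the beginning of $B$, and let
$$\widetilde X_{t+1}=F_t(\widetilde X_t)+\eta_t-\lambda\Delta_t,\qquad(\mathsf C\alpha)_t=\frac{F_t(X_t)-F_t(\widetilde X_t)}{\lambda m_t}\quad(t\in B'),$$
where $m_t$ is the number of times in $B'$ that are at least $t$. The last time in $B'$ has $m_t=1$, so $\widetilde X_{t_1}=X_{t_1}$.

Let $L$ be the exponential in (8). Under the measure with density $L$, the vectors $\eta_t-\lambda\Delta_t$, $t\ge t_0$, are independent standard Gaussians given $\mathcal P_{t_0}$. For bounded $\psi$, it follows that
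$$\mathbb E[L\psi(X_{t_1})\mid\mathcal P_{t_0}]=\mathbb E[L\psi(\widetilde X_{t_1})\mid\mathcal P_{t_0}]=\mathbb E[\psi(X_{t_1})\mid\mathcal P_{t_0}].$$
This proves (8).

Let $\widetilde X'$ be the path associated with $\alpha'$. By (N), at the start of $B'$,
$$\|\widetilde X-\widetilde X'\|_\circ\le\lambda\sum_t\|\alpha_t-\alpha_t'\|_\circ\le D:=\lambda\sqrt b\,\|\alpha-\alpha'\|_\circ.$$
For $t\in B'$, we have $\widetilde X_{t+1}-\widetilde X'_{t+1}=(1-1/m_t)(F_t(\widetilde X_t)-F_t(\widetilde X_t'))$. By induction, $\|\widetilde X_t-\widetilde X_t'\|_\circ\le Dm_t/(2b)$. Hence $\|(\mathsf C\alpha-\mathsf C\alpha')_t\|_\circ\le D/(2b\lambda)$. Square and sum over $B'$. ∎

### 5.2 Sums that are linear in the noise

Let $B_{j,i}=[i2^jk,(i+1)2^jk)$. The *states of a block* include those at both endpoints. For each $i<n$, let $Q_i$ be a random probability measure on the domain of $\mathcal H$, determined by the states of $B_{0,i}$. Put
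$$\rho_{j,i}(h,h')^2=\sum_{i':\,B_{0,i'}\subset B_{j,i}}\|h-h'\|_{L_2(Q_{i'})}^2.$$
A *family of level $j$* consists of inputs $\alpha_i(h)$, for $i<n/2^j$ and $h\in\mathcal H$, with two properties:

1. The input $\alpha_i(h)$ is supported on $B_{j,i+2}$. Its value at time $t$ depends only on the states from the start of $B_{j,i}$ to time $t$.
2. $\|\alpha_i(h)\|_\circ^2\le2^j$ and $\|\alpha_i(h)-\alpha_i(h')\|_\circ\le\rho_{j,i}(h,h')$.

**Proposition 5.2.** *Every family of level zero satisfies*
$$\Big\|\sup_h\Big|\sum_{i<n}\langle\eta,\alpha_i(h)\rangle\Big|\Big\|_q\le C\ell\sqrt{n(V\ell+q)}.$$

*Proof.* Since $-\alpha$ is also a family, it suffices to bound the positive part of the supremum without absolute values. Put $\lambda=\sqrt{(V\ell+q)/n}$.

*Decomposition.* Let $\alpha^0=\alpha$. The interval $B_{j+1,i+2}$ comes after the supports of both $\alpha^j_{2i}$ and $\alpha^j_{2i+1}$. Use it as $B'$ in Lemma 5.1, and set
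$$\alpha_i^{j+1}=\mathsf C\alpha^j_{2i}+\mathsf C\alpha^j_{2i+1}.$$
This is a family of level $j+1$, because $(x+y)^2/2\le x^2+y^2$. With $\Delta_i^j=\alpha_i^j-\mathsf C\alpha_i^j$ for $j<J$ and $\Delta_0^J=\alpha_0^J$, we have
$$\sum_i\alpha_i^0=\sum_{j\le J}\sum_i\Delta_i^j.$$
Each $\Delta_i^j$ is supported in $B_{j,i+2}\cup\dots\cup B_{j,i+5}$. It satisfies $|\Delta_i^j(h)|^2\le2\cdot2^j$ and is 2-Lipschitz with respect to $\rho_{j,i}$.

Fix $j$ and a nonempty residue class $\mathcal R$ of indices $i<n/2^j$ modulo 6. There are $O(\ell)$ such choices, so it suffices to bound the supremum of
$$M(h)=\sum_{i\in\mathcal R}\langle\eta,\Delta_i^j(h)\rangle.$$

*A net chosen after conditioning.* Let $\mathcal S$ be generated by the states of the blocks $B_{j,i}$, $i\in\mathcal R$. Given $\mathcal S$, the stretches of trajectory between these blocks, and after the last one, are independent. The exponential in (8) for $\Delta_i^j(h)$ depends only on $B_{j,i}$ and the following stretch. It has conditional mean one given $\mathcal S$. For the last index this holds because it is an exponential martingale. For the others it follows from (8) and the Markov property. Therefore
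$$\mathbb E[e^{\lambda M(h)}\mid\mathcal S]\le e^{\lambda^2n}\qquad\text{for every }h.\tag{9}$$

Let $\bar Q$ be the average of the $Q_{i'}$ over the level-zero blocks contained in the selected blocks. It is $\mathcal S$-measurable. Choose an $\mathcal S$-measurable $1/T$-net $\mathcal H_0\subset\mathcal H$ in $L_2(\bar Q)$, of size at most $(2T)^V$. By (9) and a conditional union bound,
$$\Big\|\max_{h\in\mathcal H_0}M(h)_+\Big\|_q\le\frac{\lambda^2n+V\ell+q}{\lambda}=2\sqrt{n(V\ell+q)}.$$

*The approximation error.* Put $r=\sqrt n/T$. Each $h$ has a neighbor in $\mathcal H_0$ within distance $r$ in every $\rho_{j,i}$, $i\in\mathcal R$. Replacing $h$ by that neighbor changes $M$ by at most
$$\sum_{i\in\mathcal R}\sum_t\ \sup_{\rho_{j,i}(h,h')\le r}\big|\langle\eta_t,\Delta^j_{i,t}(h)-\Delta^j_{i,t}(h')\rangle\big|.$$
There are at most $3nk\le6T$ nonzero terms. In each of them, $t$ comes after $B_{j,i}$, so $\rho_{j,i}$ is $\mathcal P_t$-measurable. Given $\mathcal P_t$, the term is thus a Gaussian supremum over a fixed set of radius at most $2r$, with $\epsilon$-covering numbers at most $(C\sqrt n/\epsilon)^{2V}$.

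Dudley's inequality and Gaussian concentration bound its $L_q$ norm by $Cr\sqrt{V\ell+q}$. The sum therefore has norm at most $C\sqrt{n(V\ell+q)}$. ∎

### 5.3 Reduction to linear sums

Fix $i<n$ and condition on $X_{ik}$. Then $h(W_i)=\widetilde h(\omega)$ is a function of the standard Gaussian vector $\omega=(\eta_t)_{t\in B_{0,i}}$. For an independent copy $G$, put $\omega_\theta=\omega\cos\theta+G\sin\theta$ and
$$U(h)=\int_0^{\pi/2}\mathbb E_G\big[G\,\widetilde h(\omega_\theta)\big]\,d\theta\in\mathbb R^{kd}.$$
For every Lipschitz function $\phi$,
$$\mathrm{Cov}\big(\widetilde h(\omega),\phi(\omega)\big)=\mathbb E\langle U(h),\nabla\phi(\omega)\rangle.\tag{10}$$
To see this, write the covariance as $\mathbb E[\widetilde h(\omega)(\phi(\omega_0)-\phi(\omega_{\pi/2}))]$ and integrate the derivative in $\theta$. The pair $(\omega_\theta,-\omega'_\theta)$ has the law of $(\omega,G)$, and $\omega=\omega_\theta\cos\theta-\omega'_\theta\sin\theta$. Substitution gives (10).

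Let $Q_i$ be the law of $W_i$ recomputed with noise $\omega_\theta$, where $X_{ik}$ and $\omega$ are fixed and $\theta$ is uniform on $[0,\pi/2]$. It is determined by the states of $B_{0,i}$. Bessel's inequality gives
$$|U(h)|\le\tfrac\pi2,\qquad|U(h)-U(h')|\le\tfrac\pi2\|h-h'\|_{L_2(Q_i)}.$$
Writing $U_t(h)\in\mathbb R^d$ for the components of $U(h)$, define
$$\alpha_{i,r}(h)=\frac1k\sum_{t\in B_{0,i}}A_{t,r+1}U_t(h),\qquad r\in B_{0,i+2}.$$
This is linear in $U(h)$, and $\|\alpha_i(h)\|_\circ\le\chi|U(h)|$. Thus $\alpha/(2\chi)$ is a family of level zero.

Let $D_i(h)=h(W_i)-\mathbb E[h(W_i)\mid X_{ik}]$ and $u=(i+3)k$. For smooth compactly supported $\psi$, apply (10) and then (5). Conditionally on $X_{ik}$,
$$\mathbb E[D_i(h)\psi(X_u)]=\mathbb E\Big\langle\nabla\psi(X_u),\sum_{t\in B_{0,i}}A_{t,u}U_t(h)\Big\rangle=\mathbb E\big[\langle\eta,\alpha_i(h)\rangle\psi(X_u)\big].$$
So $Z_i(h)=D_i(h)-\langle\eta,\alpha_i(h)\rangle$ depends only on $X_{ik},\dots,X_{(i+3)k}$, and has mean zero given the two endpoint states.

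Split the indices modulo 3. Within each class, the $Z_i$ are independent and centered given the endpoint states. Symmetrization bounds $\|\sup_h|\sum_iZ_i(h)|\|_q$ by
$$2\Big\|\sup_h\Big|\sum_i\varepsilon_iD_i(h)\Big|\Big\|_q+2\Big\|\sup_h\Big|\sum_i\langle\eta,\varepsilon_i\alpha_i(h)\rangle\Big|\Big\|_q.$$
The first term is at most $C\sqrt{n(V\ell+q)}$, by the argument for (7). For the second, fix the signs and apply Proposition 5.2.

Finally, apply Proposition 5.2 once more to $\sum_i(D_i-Z_i)$. We obtain
$$\Big\|\sup_h\Big|\sum_{i<n}D_i(h)\Big|\Big\|_q\le C\chi\ell\sqrt{n(V\ell+q)}.$$
Markov's inequality completes the proof. ∎

## 6 Discussion and future work

Non-expansive Gaussian dynamics cost only logarithmic factors in the VC uniform law and in nonparametric least squares. For other dynamics, the cost is controlled by the information a state retains about the past. Several questions remain.

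- The logarithmic exponents are unlikely to be optimal. Theorem 2.4(b) with $a=1$ shows that least squares loses at least one logarithm.
- Theorem 2.2 treats one output direction at a time. It does not recover the operator-norm bounds of the linear theory, and a version for vector-valued classes with shared parameters would be useful.
- The dimension-free arguments use Gaussian noise. We do not know which other noise laws allow them.
- Under (N), the uniform law covers classes with polynomial covering numbers. A version in terms of empirical Gaussian width would require chaining within Proposition 5.2.

## A Proofs of Technical Results

### A.1 Proof of Lemma 3.1

Fix $u$, and for $t\le u-1$ let $\pi_t(z)=\mathbb E[p_u(X_{u-1},z)\mid X_t]$. This is the density of $X_u$ given $\mathcal P_t$, and it is a martingale in $t$ for $\mu_u$-almost every $z$.

For $t\le u-2$, conditioning on $X_u=z$ multiplies the law of $(W_t,X_{t+1})$ given $X_t$ by $\pi_{t+1}(z)/\pi_t(z)$. Hence $H_{t,u}=H_t(X_u)$, where
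$$H_t(z)=1-\mathbb E\Big[\sqrt{\pi_{t+1}(z)/\pi_t(z)}\ \Big|\ X_t\Big],$$
with $H_t(z)=0$ when $\pi_t(z)=0$. Since $(1-x)e^x\le1$, the process $\sqrt{\pi_t(z)}\exp(\sum_{r<t}H_r(z))$ is a supermartingale. Consequently,
$$\mathbb E\frac{\exp\sum_{t\le u-2}H_{t,u}}{\sqrt{p_u(X_{u-1},X_u)}}=\int\mathbb E\Big[\sqrt{\pi_{u-1}(z)}\,e^{\sum_{t\le u-2}H_t(z)}\Big]\mu_u(dz)\le\mathbb E\int\sqrt{\pi_0}\,d\mu_u\le1.$$
So $\sum_{t\le u-2}H_{t,u}-\frac12\log p_u(X_{u-1},X_u)$ exceeds $x$ with probability at most $e^{-x}$. Its positive part has $L_q$ norm at most $q$. ∎

### A.2 Proof of Lemma 4.2

Let $\varphi(r)=\min\{1,(2-2r)_+\}$ and $(\Pi x)_t=x_t\varphi(|x_{\le t}|)$.

The vector $\Pi x$ is supported on the initial segment where $|x_{\le t}|<1$. Clipping changes neither this segment nor the entries in it. This gives $|\Pi x|\le\min(1,|x|)$ and $\Pi x=\Pi[x]$. Also,
$$|x-\Pi x|\le|x|\mathbf 1\{|x|>1/2\}\le2|x|^2.$$

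For the Lipschitz bound, suppose that the initial segment of $y$ is at least as long as that of $x$. Both images vanish outside it. On it,
$$(\Pi x-\Pi y)_t=(x_t-y_t)\varphi(|x_{\le t}|)+y_t\big(\varphi(|x_{\le t}|)-\varphi(|y_{\le t}|)\big).$$
The first term has norm at most $|x-y|$. The second has norm at most $2|x-y|$, because $\varphi$ is 2-Lipschitz and $y$ has norm less than one on the segment. ∎

### A.3 Proof of Lemma 4.3

Let $S=\sup_g\sum_b(z_b-\mathbb Ez_b-z_b^2)$ and $y_b=z_b-z_b^2/2$. With primes denoting independent copies,
$$z_b-z_b'-z_b^2=(y_b-y_b')-\tfrac12(z_b^2+z_b'^2).$$
Jensen's inequality, random exchange of $z_b$ and $z_b'$, and Cauchy–Schwarz give
$$\mathbb Ee^{S/8}\le\mathbb E\exp\sup_g\sum_b\big(\tfrac14\varepsilon_by_b-\tfrac18z_b^2\big).$$
By Jensen's inequality again, we may replace $\varepsilon_b$ by $\sqrt{\pi/2}\,G_b$. The quantity $x_b=\frac14\sqrt{\pi/2}\,y_b$ is a 1-Lipschitz function of $z_b\in[-1,1]$, and $x_b^2/2\le z_b^2/8$. The contraction property of $\Phi$ yields
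$$\mathbb Ee^{S/8}\le\mathbb Ee^{\Phi(K)}.\tag{11}$$

It remains to pass from this expectation to the realized value of $\Phi=\Phi(K)$. Let $K_{-b}$ be the projection of $K$ that omits coordinate $b$, and let $\Phi_b=\Phi(K_{-b})$. Since $K\subset K_{-b}\times[-1,1]$,
$$0\le\Phi-\Phi_b\le\log\big(1+2/\sqrt{2\pi}\big)<1.$$
Also,
$$(m-1)\,\mathrm{dist}(y,K)^2\ge\sum_b\mathrm{dist}(y_{-b},K_{-b})^2.$$
For $m\ge2$, apply the Loomis–Whitney inequality $\int\prod_bf_b(y_{-b})^{1/(m-1)}dy\le\prod_b(\int f_b)^{1/(m-1)}$ to the integral in (2). It gives $(m-1)\Phi\le\sum_b\Phi_b$, that is, $\sum_b(\Phi-\Phi_b)\le\Phi$. This is also true for $m=1$, where $\Phi_1=0$.

Thus $\Phi$ is a self-bounding function of independent variables. By Boucheron, Lugosi and Massart (2013, Theorem 6.12),
$$\log\mathbb Ee^{\lambda\Phi}\le(e^\lambda-1)\mathbb E\Phi\qquad\text{for all real }\lambda.$$
Taking $\lambda=1$ and using (11) gives $S/8\le(e-1)\mathbb E\Phi+q$, except with probability $e^{-q}$. Taking $\lambda=-1$ gives $(1-1/e)\mathbb E\Phi\le\Phi+q$, except with probability $e^{-q}$. On both events, $S\le8e\Phi+8(e+1)q\le32(\Phi+q)$. ∎

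## B Lower Bounds

We prove Theorem 2.4, rescaling so that $\sigma=1$. Let $Z=(X_n,X_{2n},\dots,X_{mn})$. For a time $t$ in the window $[(i-1)n,in)$, put $k=in-t$ and $\tau_k=a^{2(k-1)}/\gamma_k$. Then
$$Z_i-a^{k-1}a_tX_t=\sum_{r<k}a^{k-1-r}\eta_{t+r}.\tag{12}$$
This variable is independent of $\mathcal P_t$ and has correlation $\sqrt{\tau_k}$ with $\eta_t$.

We have $\tau_1=1$ and $\tau_k=1-\gamma_{k-1}/\gamma_k$, with $1\le\gamma_k/\gamma_{k-1}\le5$ for $k\ge2$. Comparing $1-1/x$ with $\log x$ on $[1,5]$ gives
$$c\kappa\le\sum_{k\le n}\tau_k\le\kappa.\tag{13}$$

**Part (a).** For $z\in\mathbb R^m$, let
$$h_z(t,x,x')=\mathbf 1\{(x'-a_tx)(z_i-a^{k-1}a_tx)>0\}.$$
Three points in one window admit at most seven labelings, so this class has VC dimension at most $2m$. For each fixed $z$, the conditional mean of $h_z$ is at most $1/2$.

By (12) and the Gaussian quadrant formula,
$$\mathbb Eh_Z(t,X_t,X_{t+1})=\tfrac12+\tfrac1\pi\arcsin\sqrt{\tau_k}.$$
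Moreover, $\tau_k=(\sum_{r<k}a^{-2r})^{-1}\ge\max\{1/n,1-a^{-2}\}$. Evaluating the supremum at $z=Z$ proves the first bound. The second follows from $\kappa\le1+\log n+2n\log a$ and $1-a^{-2}\ge\log a$ on $[1,2]$.

**Part (b).** Define
$$g_z(t,x)=\frac{a^{k-1}}{\gamma_k}\big(z_i-a^{k-1}a_tx\big).$$
The span $\mathcal F$ of $f_*$ and all $g_z$ has dimension at most $m+2$. By (12), $g_Z(X_t)=\mathbb E[\eta_t\mid\mathcal P_t,Z]$, and this variable has variance $\tau_k$. Least squares is an orthogonal projection, so
$$\mathbb E\|\widehat f-f_*\|_X^2=\mathbb E\sup_{g\in\mathcal F}\Big(2\sum_t\eta_tg(X_t)-\|g\|_X^2\Big)\ge\mathbb E\|g_Z\|_X^2=m\sum_{k\le n}\tau_k.$$
Now use (13).

**Part (c).** Given $Z=z$, the trajectory is a Gaussian Markov chain with regression function $f_*+g_z\in\mathcal F$ and independent noise of variance $1-\tau_k$ at time $t$. The law of (4) is a mixture of these conditional laws. For any estimator $\widetilde f$, its risk under (4) plus its average risk under the conditional laws therefore equals
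$$\mathbb E\big[\|\widetilde f-f_*\|_X^2+\|\widetilde f-f_*-g_Z\|_X^2\big]\ge\tfrac12\mathbb E\|g_Z\|_X^2\ge c\kappa m.$$

It remains to bound the leakage of these systems. In (4), $\beta_{t,u}$ vanishes for $u>in$, and is otherwise centered Gaussian with variance $\tau_{u-t}$. In the conditioned system, the corresponding quantity also vanishes for $u>in$, and otherwise equals $\beta_{t,u}-\beta_{t,in}$. By Gaussian orthogonality, this difference is independent of $Z$ and has variance at most $\tau_{u-t}$. In both cases, the triangle inequality in $L_{q/2}$ and (13) give $\Lambda_q^2\le Cq\kappa$. ∎
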